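\documentclass[11pt,a4paper]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
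\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Sparse FFT along rank-1 lattices at the coin weighing limit for candidate sets of small expansion in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"ammerer, Krahmer and Volkmer identify a trigonometric polynomial with $s$ active frequencies in a candidate set $\Gamma\subset\Z^d$ of expansion $\OO(s)$ from $\OO(s\log|\Gamma|)$ samples along random rank-1 lattices. We study how far this number can be reduced when the samples are exact and the lattices and the decoder may be chosen freely.

Every non-adaptive lattice scheme that succeeds with probability $1/2$ needs at least $(2-o(1))\,s\ln(|\Gamma|/s)/\ln s$ nodes as $s\to\infty$. We construct a randomized scheme that attains this bound, including the constant $2$, for every candidate set with expansion $s^{o(1)}$ and $\ln|\Gamma|\ge s^{1-o(1)}$. It recovers each fixed polynomial with high probability, whatever its support and coefficients are. More generally, with $T=\min\{s,\ln|\Gamma|\}$, it saves a factor of order $\ln T$ whenever $T$ is large and the expansion is at most a small power of $T$. No unbounded factor can be saved on $s\ln(|\Gamma|/s)$ with prime lattice sizes above $2s$, nor with any lattices for certain candidate sets of large expansion.

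The main difficulty is that linear relations between the frequencies make their aliasing dependent. We overcome it by comparing linear hashing with independent sampling through the Kahn--Kalai theorem of Park and Pham.
\end{abstract}

\section{Introduction}

How many samples are needed to reconstruct a function depends both on the function class and on the nodes that one is allowed to use. In this paper the class is the set $\Sigma_s(\Gamma)$ of trigonometric polynomials
\[
p(\bx)=\sum_{\bk\in I}\hat p_{\bk}\,\e^{2\pi\ii\bk\cdot\bx},\qquad \bx\in\T^d,\quad I\subset\Gamma,\quad |I|\le s,\quad \hat p_{\bk}\in\C\setminus\{0\}.
\]
The finite candidate set $\Gamma\subset\Z^d$ and the bound $1\le s\le|\Gamma|$ are known, and $I$ is unknown. The \emph{expansion} $N_\Gamma:=\max_{\bk,\bk'\in\Gamma}\|\bk-\bk'\|_\infty$ measures the spread of $\Gamma$.

With unrestricted nodes, Prony's method determines $p$ from $2s$ exact samples, but it has to tell $|\Gamma|$ points of the unit circle apart. Many high-dimensional sparse FFTs, e.g.\ \cite{PoVo16,KaPoVo21,KKV}, are instead built from rank-1 lattices
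\[
\Lambda(\bz,M):=\{j\bz/M\bmod\boldsymbol 1\colon j=0,\dots,M-1\},\qquad \bz\in\Z^d,
\]
each of which is processed by one FFT of length $M$. A finite union of such lattices is called a multiple rank-1 lattice. K\"ammerer, Krahmer and Volkmer \cite[Theorem~1.1]{KKV} proved that, for $|I|=s$, $|\Gamma|\ge8$ and $N_\Gamma\le10.33\,s$, a random multiple rank-1 lattice with fewer than
\begin{equation}\label{eq:kkv}
37\,s\,(\ln|\Gamma|-\ln\delta)
\end{equation}
nodes identifies $p$ with probability at least $1-\delta$. We ask how much of \eqref{eq:kkv} is forced by the use of lattices.

A \emph{lattice scheme with $n$ nodes} draws, independently of $p$, a multiple rank-1 lattice with at most $n$ distinct nodes and applies an arbitrary decoder to the exact values of $p$ on it. The lattices are not shifted, and their sizes and generating vectors may have any joint distribution. Let $n_\delta(\Gamma,s)$ be the least $n$ for which such a scheme recovers each fixed $p\in\Sigma_s(\Gamma)$ with probability at least $1-\delta$. An \emph{adaptive} scheme may choose each lattice after seeing the values on the previous ones.

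One might expect $n_\delta$ to be of order $s\ln(|\Gamma|/s)$, which is the number of linear measurements required for stable sparse recovery \cite{DIPW10}. Exact measurements, however, can do better. In the coin weighing problem, $(2+o(1))\,n/\log_2n$ non-adaptive weighings are necessary \cite{ErRe63} and sufficient \cite{Li65,CaMi66} to find the false coins among $n$ coins. For $s$ false coins, the corresponding threshold in the sparse regime is $2s\ln(n/s)/\ln s$, see \cite{Dj75,GHKL22}. Bshouty and Mazzawi \cite{BsMa15} obtained the same order for arbitrary real weights. These results allow any subset of the coins to be weighed, which in our setting corresponds to linearly independent candidates. For a general $\Gamma$, a lattice only weighs the level sets of a linear form $\bk\mapsto\bk\cdot\bz\bmod M$.

This restriction has been studied for the Walsh--Hadamard transform, i.e., for $\Gamma\subset\{0,1\}^d$ and lattices of size two. For frequencies of bounded Hamming weight, Choi, Jung and Kim \cite{CJK11} gave an adaptive method with $\OO(s\log d)$ samples, against a lower bound of order $s\log d/\log s$. For the full cube, bounds of order $sd/\log(2s)$ from below and $sd\log^2(2s)$ from above are given in \cite[Appendix~B.2]{DMVV26}. Haviv and Regev \cite[Theorem~3.7]{HaRe16} showed that indicator functions of subspaces require order $s(d-\log_2s)$ random samples. Thus linear relations between the frequencies can destroy the coin weighing gain completely.

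We show that the full gain is nevertheless available for all sufficiently large candidate sets of small expansion, if the lattice size is a small power of $s$. Table~\ref{tab:overview} collects the bounds. We begin with the limit that no scheme can pass.

\begin{table}[tb]
\centering\small
\begin{tabular}{llp{6.6cm}}
\toprule
result & number of nodes & assumptions\\
\midrule
\cite[Theorem~1.1]{KKV} & $\le 37\,s\ln(|\Gamma|/\delta)$ & $N_\Gamma\le10.33\,s$\\[.3em]
Theorem~\ref{thm:main} & $\le(2+\varepsilon)\,s\ln|\Gamma|/\ln T$ & $T\ge T_0(\varepsilon)$, $N_\Gamma\le T^{\theta(\varepsilon)}$\\[.3em]
Theorem~\ref{thm:lower} & $\ge 2(h-\ln4)/\ln(107s)$ & any $\Gamma$, non-adaptive\\[.3em]
Theorem~\ref{thm:lower} & $\ge (h-\ln2)/\ln(2s+1)$ & any $\Gamma$, adaptive\\[.3em]
Theorem~\ref{thm:nogain} & $\ge (h-\ln2)/4$ & adaptive; prime lattice sizes above $2s$,\newline or $\Gamma\subset\lcm(1,\dots,2s)\,\Z^d$\\
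\bottomrule
\end{tabular}
\caption{Bounds for lattice schemes, with $T=\min\{s,\ln|\Gamma|\}$ and $h=\ln\binom{|\Gamma|}{s}\ge s\ln(|\Gamma|/s)$. The lower bounds refer to success probability at least $1/2$.}
\label{tab:overview}
\end{table}

\begin{theorem}[Lower bound]\label{thm:lower}
For every finite $\Gamma\subset\Z^d$, every $1\le s\le|\Gamma|$ and every $\delta\le1/2$,
\[
n_\delta(\Gamma,s)\ \ge\ 2\,\frac{\ln\binom{|\Gamma|}{s}-\ln4}{\ln(107\,s)}.
\]
Adaptive schemes with success probability at least $1/2$ need at least $\bigl(\ln\binom{|\Gamma|}{s}-\ln2\bigr)/\ln(2s+1)$ nodes.
\end{theorem}

The proof adapts the counting argument from coin weighing. The main contribution of this paper is the following construction.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\varepsilon>0$ there are $\theta>0$ and $T_0$ with the following property. Let $\Gamma\subset\Z^d$ be finite and $s\le|\Gamma|$, and suppose that
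\[
T:=\min\{s,\ln|\Gamma|\}\ge T_0\qquad\text{and}\qquad N_\Gamma\le T^\theta .
\]
Then there is a non-adaptive lattice scheme with at most
\[
(2+\varepsilon)\,\frac{s\ln|\Gamma|}{\ln T}
\]
nodes that recovers each fixed $p\in\Sigma_s(\Gamma)$ with probability at least $1-T^{-\theta}$. All its lattices have the same prime size.
\end{theorem}

The two theorems determine the optimal number of nodes when the sparsity is at most polynomial in $\ln|\Gamma|$.

\begin{corollary}\label{cor:sharp}
Fix $\delta\in(0,1/2]$, and consider a sequence of pairs $(\Gamma,s)$ with $s\to\infty$ and $N_\Gamma=s^{o(1)}$. If $\ln|\Gamma|\ge s^{1-o(1)}$, then
\[
n_\delta(\Gamma,s)=(2+o(1))\,\frac{s\ln|\Gamma|}{\ln s}.
\]
If only $\ln|\Gamma|\ge s^\alpha$ for a fixed $\alpha\in(0,1]$, then $n_\delta(\Gamma,s)\ln s/(s\ln|\Gamma|)$ lies between $2-o(1)$ and $2/\alpha+o(1)$.
\end{corollary}

For instance, take the full grid $\Gamma=\{-N,\dots,N\}^d$ with $N$ fixed, and let $s\to\infty$. For $s\le d$, the optimal number of nodes is $(2+o(1))\,sd\ln(2N+1)/\ln s$. For $s\le d^{\OO(1)}$, the bound \eqref{eq:kkv} can be improved by a factor of order $\ln s$ and by no more. For larger $s$ it can still be improved by a factor of order $\ln d$.

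Our last result shows that the gain requires smaller lattices than those of \cite{KKV}, and that some condition on the candidate set is needed.

\begin{theorem}[Cases without a gain]\label{thm:nogain}
Suppose that
\begin{itemize}
\item[(i)] all lattice sizes are primes larger than $2s$, or
\item[(ii)] the lattice sizes are arbitrary and $\Gamma\subset Q\Z^d$ with $Q:=\lcm(1,\dots,2s)$.
\end{itemize}
Then every scheme with success probability at least $1/2$, adaptive or not, needs at least $\frac14\bigl(\ln\binom{|\Gamma|}{s}-\ln2\bigr)$ nodes.
\end{theorem}

By (i), the bound \eqref{eq:kkv} has the optimal order for its own lattice sizes when $\delta$ is fixed and $s\le|\Gamma|^{1/2}$. The method of \cite{KKV} also handles the dilated cube $Q\cdot\{0,1\}^d$ with $\OO(sd)$ nodes, since primes above $2s$ do not divide $Q$, see \cite[Corollary~2.7]{KKV}. So for large $s\le d$ the cube $\{0,1\}^d$ needs order $sd/\ln s$ nodes, while by (ii) its dilate needs order $sd$.

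\section{Lower bounds for sampling along multiple rank-1 lattices}

\subsection{Conjugate nodes -- background and previous works}

All lower bounds use the polynomials
\[
p_I(\bx):=\sum_{\bk\in I}\e^{2\pi\ii\bk\cdot\bx},\qquad I\subset\Gamma,\quad|I|=s .
\]
If a scheme has success probability at least $1/2$, then some value of its random bits recovers at least half of the $p_I$. We fix this value, so that the scheme is deterministic.

A lattice node $\bx$ has a finite order $q$ in $\T^d$. Its \emph{orbit} is $O(\bx):=\{j\bx\colon\gcd(j,q)=1\}$, which has $\varphi(q)$ elements, where $\varphi$ is Euler's function. Every multiple rank-1 lattice is a disjoint union of orbits. The values of an integer polynomial on an orbit are the Galois conjugates of one algebraic integer. This redundancy is also used in the recovery of integer signals from partial Fourier data, see e.g.\ \cite{LeVi26}. The product of the conjugates of a non-zero algebraic integer is a non-zero integer. Therefore,
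\begin{equation}\label{eq:sep}
p_I|_{O}\neq p_{I'}|_{O}\quad\Longrightarrow\quad\max_{\bx\in O}|p_I(\bx)-p_{I'}(\bx)|\ge1
\qquad\text{for every orbit }O.
\end{equation}
For a finite union $X$ of orbits, the sample vectors $p_I|_X$ lie in
\[
E_X:=\{y\in\C^X\colon y_{-\bx}=\overline{y_{\bx}}\ \text{for all }\bx\in X\},
\]
a real vector space of dimension $|X|$.

\subsection{Counting sample vectors}

\begin{lemma}\label{lem:tree}
Let $C\ge1$. Suppose that $p_I|_O$ takes at most $C^{|O|}$ values as $I$ varies, for every orbit $O$ that an adaptive scheme may use. If the scheme has $n$ nodes and success probability at least $1/2$, then $C^n\ge\frac12\binom{|\Gamma|}{s}$.
\end{lemma}

\begin{proof}
Reveal the new orbits of each requested lattice one at a time. This gives a decision tree in which a vertex that queries $O$ has at most $C^{|O|}$ children, and the orbit sizes along each path add up to at most $n$. By induction on $n$, the tree has at most $C^n$ leaves. Each leaf is correct for at most one $I$.
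\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:sep}, the vectors $p_I|_O$ form a $1$-separated subset of the ball of radius $s$ in $(E_O,\|\cdot\|_\infty)$. A comparison of volumes shows that there are at most $(2s+1)^{|O|}$ of them. Lemma~\ref{lem:tree} gives the adaptive bound.

Now let the node set $X$ be fixed, and put $n:=|X|$. Equip $E_X$ with the Euclidean norm $\|y\|_2^2=\sum_{\bx\in X}|y_{\bx}|^2$ and the corresponding volume. Let $I$ be uniformly random and $y_I:=p_I|_X$. Each $p_I(\bx)$ is a sum of $s$ unimodular numbers drawn without replacement, so its variance is at most $s$. Markov's inequality gives $\|y_I-\EE y_I\|_2\le2\sqrt{sn}$ with probability at least $3/4$. Hence this ball contains the sample vectors of at least $\frac14\binom{|\Gamma|}{s}$ correctly recovered polynomials, and these vectors are distinct.

The set $W:=\{y\in E_X\colon\|y\|_\infty<1/2\}$ is a product of intervals of length $1$ and discs of area $\pi/2$, so its volume is at least $1$. By \eqref{eq:sep}, its translates by distinct sample vectors are disjoint. The translates under consideration lie in a ball of radius $2\sqrt{sn}+\sqrt n/2\le\frac52\sqrt{sn}$. The unit ball has volume at most $(2\pi\e/n)^{n/2}$, and we conclude that
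\[
\frac14\binom{|\Gamma|}{s}\le\Bigl(\frac{25\pi\e}{2}\,s\Bigr)^{n/2}\le(107\,s)^{n/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogain}]
Let $\bx$ be a node of order $q$. If $q=1$ in case (i), or if $q$ divides $Q$ in case (ii), then $p_I=s$ on $O(\bx)$ for every $I$. Otherwise $q=q_0q_1$ with a prime power $q_0>2s$ that is coprime to $q_1$. Then $\varphi(q)\ge\frac12q_0\varphi(q_1)$.

The vector $p_I|_{O(\bx)}$ is determined by a multiset of $s$ roots of unity of order dividing $q$. The logarithm of the number of such multisets is
\[
\ln\binom{q+s-1}{s}\le s+s\ln\Bigl(1+\frac{q_0}{s}\Bigr)+s\ln q_1\le\frac{q_0}{2}\,(3+\ln q_1)\le4\varphi(q).
\]
Here we used $\ln q_1\le\varphi(q_1)$, which is immediate for $q_1\in\{2,6\}$ and follows from $\varphi(q_1)\ge\sqrt{q_1}$ otherwise. Apply Lemma~\ref{lem:tree} with $C=\e^4$.
\end{proof}

\section{A sparse FFT along many small rank-1 lattices}

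\subsection{Sampling along subspaces -- background and previous works}

Let $M$ be a prime, $\F:=\Z/M\Z$ and $\omega:=\e^{2\pi\ii/M}$. A frequency set of expansion less than $M$ is identified with its image in $\F^d$. Linear spans and affine hulls are taken over $\F$, with $\aff\emptyset=\emptyset$. Random vectors and matrices over $\F$ are uniformly distributed.

For $g\colon\F^D\to\C$ and $A\in\F^{j\times D}$, put
\[
g^A(\bu):=\sum_{\bk\colon A\bk=\bu}g(\bk),\qquad\bu\in\F^j .
\]
For $A\in\F^{j\times d}$, the set
\[
\X(A):=\{A^\top\by/M\bmod\boldsymbol1\colon\by\in\F^j\}=\bigcup_{\by\in\F^j}\Lambda(A^\top\by,M)
\]
is a multiple rank-1 lattice with at most $M^j$ nodes. Since $p(A^\top\by/M)=\sum_{\bu}\hat p^A(\bu)\,\omega^{\bu\cdot\by}$, one FFT of the samples on $\X(A)$ yields $\hat p^A$. This is the usual hashing step of sparse transforms over finite fields, see e.g.\ \cite{GOSSW11,EKAR23}. We write $\X(A;A')$ for the set that belongs to the matrix with the rows of both $A$ and $A'$.

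We need three standard facts and include their short proofs. The first is the voting argument of \cite[Section~2.2]{KKV}.

\begin{lemma}[Majority vote]\label{lem:vote}
Let $\Omega\subset\F^D$, let $g\colon\F^D\to\C$ have at most $r$ non-zero values, and let $A_1,\dots,A_L\in\F^{j\times D}$ be independent and random. With probability at least $1-|\Omega|\,(4r/M^j)^{L/2}$, every $\bk\in\Omega$ satisfies $g^{A_\ell}(A_\ell\bk)=g(\bk)$ for more than $L/2$ indices $\ell$.
\end{lemma}

\begin{proof}
We may assume $r\le M^j$. For fixed $\bk$ and $\ell$, the equality can fail only if $A_\ell(\bk-\bk')=\boldsymbol0$ for some $\bk'\ne\bk$ in the support of $g$. This has probability at most $r/M^j$. So at least $L/2$ failures occur with probability at most $2^L(r/M^j)^{L/2}$. Sum over $\bk\in\Omega$.
\end{proof}

\begin{lemma}[Overloaded fibers]\label{lem:load}
Let $\mu>0$, let $K\subset\F^d$ with $|K|\le\mu M^j$, and let $A\in\F^{j\times d}$ be random. The expected number of points of $K$ whose fiber under $A$ contains more than $(1+1/M)\mu$ points of $K$ is at most $2M^{j+2}$.
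\end{lemma}

\begin{proof}
Adding a common random vector to all $A\bk$ leaves the partition into fibers unchanged and makes the images uniform and pairwise independent. The number $\xi$ of points with a given image then has mean and variance at most $\mu$. If $\xi>(1+1/M)\mu$, then $\xi-\mu$ exceeds both $\mu/M$ and $\xi/(M+1)$. In that case $\xi\le2M^2(\xi-\EE\xi)^2/\mu$. Take expectations and sum over the $M^j$ images.
\end{proof}

The third fact rests on a halving argument from zero testing of sparse polynomials, cf.\ \cite{CDGK91}. It is the reason why we need an expansion well below $M$.

\begin{lemma}[Zeros of sparse polynomials]\label{lem:zeros}
Let $K\subset\Z^d$ be finite and non-empty, let $c_{\bk}\in\C\setminus\{0\}$ for $\bk\in K$, and let $\bz\in\F^d$ be random. Then
\[
\PP\Bigl(\sum_{\bk\in K}c_{\bk}\,\omega^{\bk\cdot\bz}=0\Bigr)\le\frac{N_K\log_2|K|}{M}.
\]
\end{lemma}

\begin{proof}
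We use induction on $|K|$, the case $|K|=1$ being clear. Choose a coordinate $j$ that is not constant on $K$. Write the sum as $\sum_\kappa\omega^{\kappa z_j}h_\kappa$, where $\kappa$ runs over the values of $k_j$ and $h_\kappa$ does not depend on $z_j$. Some $h_\kappa$ has between $1$ and $|K|/2$ terms, so it vanishes with probability at most $N_K(\log_2|K|-1)/M$. If it does not vanish, the sum is a non-zero Laurent polynomial in $\omega^{z_j}$ with at most $N_K$ non-zero roots.
\end{proof}

\subsection{New approach and uniqueness guarantee}

The method of \cite{KKV} avoids aliasing. Ours lets many frequencies alias on purpose, because a sum of about $t$ coefficients can carry $\frac12\ln t$ units of information.

We first split the active frequencies into buckets of size at most $t$. For each frequency $\bk$ we learn a label, which consists of $\OO(t)$ random linear forms of $\bk$. This is cheap as long as $t$ is somewhat smaller than $\ln|\Gamma|$. It remains to learn about $\log_M|\Gamma|$ further digits $\bk\cdot\bw\in\F$ of every frequency. For each $\bw$, we obtain these digits by adding $\bw$ to generating vectors whose effect is already known from the labels. We therefore have to show that few samples determine such a shift of the generating vectors.

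For the rest of this section, $a\ge50$ is a fixed integer, $M$ is sufficiently large in terms of $a$ alone, and $t$ is an integer with
\begin{equation}\label{eq:t}
M^a\le t\le2M^{a+1}.
\end{equation}
The term $o(1)$ refers to $M\to\infty$ and is uniform in all parameters except $a$. We have not optimized the exponents. The unit vectors of $\C^{\F}$ are denoted by $\be_u$, $u\in\F$.

We start with frequencies that alias independently. We use the Littlewood--Offord inequality of Erd\H os \cite{Er45}: if $c_1,\dots,c_r$ are non-zero real numbers and $\xi_1,\dots,\xi_r$ are independent fair bits, then $\sum_ic_i\xi_i$ takes any given value with probability at most $2^{-r}\binom{r}{\lfloor r/2\rfloor}\le r^{-1/2}$. Projection onto a generic real line extends this to complex $c_i$.

\begin{lemma}\label{lem:lo}
Let $c_1,\dots,c_r\in\C\setminus\{0\}$ and $b_1,\dots,b_r\in\F\setminus\{0\}$, and let $u_1,\dots,u_r\in\F$ be independent and random. For every $y\in\C^\F$,
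\[
\PP\Bigl(\sum_{i=1}^rc_i(\be_{u_i+b_i}-\be_{u_i})=y\Bigr)\le\Bigl(\frac{M^3}{r}\Bigr)^{(M-1)/2}+M\exp\Bigl(-\frac{r}{4M^3}\Bigr).
\]
\end{lemma}

\begin{proof}
At least $r/M$ of the $b_i$ have a common value $\beta$. Condition on the $u_i$ with $b_i\ne\beta$, and put $S:=\sum_{b_i=\beta}c_i\be_{u_i}$. The event prescribes the difference between $S$ and its cyclic shift by $\beta$. As $\beta$ generates $\F$, this determines $S$ up to a constant vector. The sum of the entries of $S$ is fixed, so $S$ itself is prescribed.

Generate each $u_i$ that occurs in $S$ by drawing first a uniform two-element subset of $\F$ and then a uniform element of that subset. For $v\neq0$, let $r_v$ count the indices whose subset is $\{0,v\}$. This is a binomial variable with mean at least $2r/M^3$. By Chernoff's inequality, $r_v\ge r/M^3$ holds for all $v\ne0$, except with probability at most $M\exp(-r/(4M^3))$.

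Condition on all subsets and on the elements drawn from subsets that do not contain $0$. The $M-1$ entries $S_v$, $v\neq0$, are then independent. Each of them is a constant plus a sum of $r_v$ fair bits with non-zero weights. So it takes its prescribed value with probability at most $r_v^{-1/2}$.
\end{proof}

For a general frequency set the residues $\bk\cdot\bz$ are far from independent, and a bound of this strength is false. For example, a multiple of $1-\e^{2\pi\ii x_1}$ vanishes on all of $\Lambda(\bz,M)$ with probability at least $1/M$, however many terms it has. We create independence by one more hashing step.

Let $K\subset\F^d$ and $\Psi\in\F^{30\times d}$. The sets $\{\bk\in K\colon\Psi\bk=\bv\}$, $\bv\in\F^{30}$, are called \emph{cells}. A point of $K$ is \emph{free} if it does not lie in the affine hull of the other points of its cell. We will see that almost all points outside a set of low rank are free. The tool is the following form of the Kahn--Kalai conjecture.

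\begin{theorem}[Park and Pham {\cite[Theorem~1.1]{PaPh24}}]\label{thm:pp}
There is an absolute constant $C_0$ with the following property. Let $V$ be a set with at most $t$ elements, $t\ge2$, and let $\mathcal F\subset2^V$ be non-empty and closed under taking supersets. Let $R$ contain each element of $V$ independently with probability $\rho$. If $\PP(R\in\mathcal F)<1/2$, then there is $\mathcal G\subset2^V$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and
\[
\sum_{S\in\mathcal G}\Bigl(\frac{\rho}{C_0\ln t}\Bigr)^{|S|}\le\frac12 .
\]
\end{theorem}

\begin{lemma}[Free or of low rank]\label{lem:free}
Every $K\subset\F^d$ with $|K|\le t$ has a subset $Z$ with $\dim\spn Z\le t/M^3$ such that, for random $\Psi\in\F^{30\times d}$, each $\bk\in K\setminus Z$ is free with probability at least $1-M^{-10}$.
\end{lemma}

\begin{proof}
Let $R$ contain each point of $K$ independently with probability $\rho:=M^{-4}$, and define
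\[
Z:=\bigl\{\bk\in K\colon\PP\bigl(\bk\in\aff(R\setminus\{\bk\})\bigr)\ge1/2\bigr\}.
\]
Let $R^*$ be the union of $\ell:=\lceil\log_2(4t)\rceil$ independent copies of $R$. Then $Z\subset\aff R^*$ with probability at least $3/4$, and $|R^*|\le2\ell\rho t$ with probability at least $1/2$. Some outcome has both properties. Hence $\dim\spn Z\le2\ell t/M^4\le t/M^3$.

Fix $\bk\in K\setminus Z$, and let $\mathcal F:=\{S\subset K\setminus\{\bk\}\colon\bk\in\aff S\}$. If $\mathcal F$ is empty, then $\bk$ is always free. Otherwise Theorem~\ref{thm:pp} applies. Since $C_0\ln t\le M$, it yields a family $\mathcal G$ with
\[
\sum_{S\in\mathcal G}M^{-5|S|}\le\frac12
\]
such that every member of $\mathcal F$ contains a member of $\mathcal G$. In particular, $\emptyset\notin\mathcal G$. The minimal members of $\mathcal F$ are affinely independent, so we may delete all affinely dependent sets from $\mathcal G$.

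For each remaining $S$, the differences $\bk'-\bk$, $\bk'\in S$, span a space of dimension at least $\max\{1,|S|-1\}\ge|S|/2$. So $S$ lies in the cell of $\bk$ with probability at most $M^{-15|S|}$. If $\bk$ is not free, then its cell contains a member of $\mathcal G$. The probability of this event is at most
\[
\sum_{S\in\mathcal G}M^{-15|S|}\le M^{-10}\sum_{S\in\mathcal G}M^{-5|S|}\le M^{-10}.\qedhere
\]
\end{proof}

We can now formulate the uniqueness guarantee. Put
\begin{equation}\label{eq:m}
t':=\Bigl(1+\frac1M\Bigr)\frac{t}{M^{30}},\qquad
m_1:=\Bigl\lceil\frac{2(t'+36)}{(a-37)M}\Bigr\rceil,\qquad
m_2:=\Bigl\lceil\frac{t}{M^2}\Bigr\rceil,\qquad m:=m_1+m_2 .
\end{equation}
For a frequency set $K$ with coefficients $c_{\bk}$, let
\[
\mathcal C(K):=\{(\bk\cdot\bw)_{\bk\in K}\colon\bw\in\F^d\}\subset\F^K
\]
be the space of its possible digit vectors. For $K'\subset K$, $\bz\in\F^d$ and $b\in\F^K$, define
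\[
H(K',\bz,b):=\sum_{\bk\in K'}c_{\bk}\,\be_{\bk\cdot\bz+b_{\bk}}\in\C^\F .
\]
Given $\Psi$, a \emph{test} is a pair $(K',i)$, where either $1\le i\le m_1$ and $K'$ is a cell, or $m_1<i\le m$ and $K'=K$. Given also $\bz_1,\dots,\bz_m\in\F^d$, we call $b$ \emph{invisible} if $H(K',\bz_i,b)=H(K',\bz_i,0)$ for every test $(K',i)$.

\begin{theorem}[Uniqueness of digit vectors]\label{thm:unique}
Let $K\subset\Z^d$ with $|K|\le t$ and $N_K\le M^{1/3}$, and let $c_{\bk}\ne0$ for $\bk\in K$. Let $\Psi\in\F^{30\times d}$ and $\bz_1,\dots,\bz_m\in\F^d$ be independent and random. With probability at least $1-M^{-5}$, no non-zero $b\in\mathcal C(K)$ is invisible.
\end{theorem}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:free}. We exclude three events.

\emph{Many exceptional points.} Let $E$ consist of the points of $K\setminus Z$ that are not free or lie in a cell with more than $t'$ points. Lemmas~\ref{lem:load} and~\ref{lem:free} give $\EE|E|\le tM^{-10}+2M^{32}\le2tM^{-10}$. Hence
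\begin{equation}\label{eq:E}
|E|\le t/M^3
\end{equation}
holds except with probability at most $2M^{-7}$.

\emph{An invisible vector that moves many free points.} Fix $\Psi$, a cell $K'$ with $|K'|\le t'$, and $b\in\F^{K'}$ that is non-zero at $t/M^{33}\ge M^{a-33}$ or more free points. Let $\bz\in\F^d$ and $u\in\F$ be independent and random, and put $u_{\bk}:=\bk\cdot\bz+u$. A common cyclic shift preserves equality, so $H(K',\bz,b)=H(K',\bz,0)$ is equivalent to
\[
\sum_{\bk\in K'}c_{\bk}(\be_{u_{\bk}+b_{\bk}}-\be_{u_{\bk}})=0 .
\]
For each free point of $K'$ there is an affine function that equals $1$ there and $0$ on the rest of $K'$. Therefore the $u_{\bk}$ at the free points are independent and uniform, conditionally on the $u_{\bk}$ at all other points of $K'$. By Lemma~\ref{lem:lo}, the last equation holds with probability at most
\[
M^{-(a-36)(M-1)/2}+M\exp(-M^{a-36}/4)\le M^{-(a-37)M/2}.
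\]
There are $M^{30}$ cells and at most $M^{t'}$ vectors $b$ for each cell under consideration. By \eqref{eq:m}, the probability that some such pair passes the tests for all of $\bz_1,\dots,\bz_{m_1}$ is at most
\[
M^{30+t'-m_1(a-37)M/2}\le M^{-6}.
\]
Suppose that this does not happen and that \eqref{eq:E} holds. Then every invisible vector has at most $t/M^3+M^{30}\cdot t/M^{33}=2t/M^3$ non-zero entries outside $Z$.

\emph{An invisible vector with few entries outside $Z$.} Let $\mathcal B$ be the set of non-zero $b\in\mathcal C(K)$ with at most $2t/M^3$ non-zero entries outside $Z$. This set is not random. The vectors in $\mathcal C(K)$ have at most $M^{t/M^3}$ different restrictions to $Z$, and $tM\le M^{a+3}$. Thus
\[
|\mathcal B|\le M^{t/M^3}(tM)^{2t/M^3}\le M^{(2a+7)t/M^3}.
\]
Let $b\in\mathcal B$ and $H(K,\bz,b)=H(K,\bz,0)$. Applying the linear functional $\be_u\mapsto\omega^u$, we find
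\[
\sum_{\bk\in K}c_{\bk}(\omega^{b_{\bk}}-1)\,\omega^{\bk\cdot\bz}=0 .
\]
At least one coefficient of this sum is non-zero. By Lemma~\ref{lem:zeros}, a random $\bz$ solves the equation with probability at most $M^{-2/3}\log_2t\le M^{-1/2}$. So the probability that some $b\in\mathcal B$ passes the last $m_2$ tests is at most
\[
M^{(2a+7)t/M^3-t/(2M^2)}\le M^{-6}.
\]
The three events have total probability at most $2M^{-7}+2M^{-6}\le M^{-5}$.
\end{proof}

\subsection{The algorithm and its sample complexity}

Assume that $s\le|\Gamma|$ and
\begin{equation}\label{eq:ass}
N_\Gamma\le M^{1/3},\qquad M^{a+5}\le\min\{s,\ln|\Gamma|\}.
\end{equation}
Define positive integers $j_1$ and $j_2$ by $M^a\le s/M^{j_1}<M^{a+1}$ and $s/M^2\le M^{j_2}<s/M$. Then
\[
t:=\lfloor(1+1/M)\,s/M^{j_1}\rfloor
\]
satisfies \eqref{eq:t}. With $m$ from \eqref{eq:m}, put $D:=m+t+36\le2t$ and
\[
L_1:=D+5,\qquad
J:=\Bigl\lceil\frac{\ln|\Gamma|+(a+7)\ln M}{\ln(M/4)}\Bigr\rceil,\qquad
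L_2:=\lceil4\log_M|\Gamma|\rceil+4 .
\]
Draw independently and at random
\[
\Phi\in\F^{j_1\times d},\quad Y\in\F^{D\times d},\quad A_1,\dots,A_{L_1}\in\F^{(a+4)\times D},\quad\bw_1,\dots,\bw_J\in\F^d,\quad B_1,\dots,B_{L_2}\in\F^{j_2\times d}.
\]
The first $30$ rows of $Y$ form the matrix $\Psi$. Its other rows are denoted by $\bv_1,\dots,\bv_m$ and $\by_1,\dots,\by_{t+6}$. We call $Y\bk$ the \emph{label} of $\bk$, and
\[
K_{\bu}:=\{\bk\in I\colon\Phi\bk=\bu\},\qquad\bu\in\F^{j_1},
\]
the \emph{buckets}. The sampling set $\Lambda$ is the union of the sets in Table~\ref{tab:nodes}. It does not depend on $p$.

\begin{table}[tb]
\centering
\begin{tabular}{llll}
\toprule
step & sampling sets & range & nodes, at most\\
\midrule
1 & $\X(\Phi;A_\ell Y)$ & $\ell\le L_1$ & $L_1M^{j_1+a+4}$\\
2 & $\X(\Phi;\Psi;(\bv_i+\bw_\nu)^\top)$ & $i\le m_1,\ \nu\le J$ & $Jm_1M^{j_1+31}$\\
2 & $\X(\Phi;(\bv_i+\bw_\nu)^\top)$ & $m_1<i\le m,\ \nu\le J$ & $Jm_2M^{j_1+1}$\\
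4 & $\X(B_\ell)$ & $\ell\le L_2$ & $L_2M^{j_2}$\\
\bottomrule
\end{tabular}
\caption{The sampling sets of Algorithm~\ref{alg:main}.}
\label{tab:nodes}
\end{table}

We describe what these samples provide for a bucket $K_{\bu}$ with coefficients $c_{\bk}=\hat p_{\bk}$. The first row of the table yields $g_{\bu}^{A_\ell}$ for all $\ell$, where
\[
g_{\bu}(\lambda):=\sum_{\bk\in K_{\bu}\colon Y\bk=\lambda}\hat p_{\bk},\qquad\lambda\in\F^D .
\]
The second and third rows yield $H(K',\bv_i+\bw_\nu,0)$ for every test $(K',i)$ and every $\nu$.

Suppose that the vectors $(\bk\cdot\by_r)_{\bk\in K_{\bu}}$, $r\le t+6$, span $\mathcal C(K_{\bu})$. Then distinct points of the bucket have distinct labels, so the support of $g_{\bu}$ indexes $K_{\bu}$. From $g_{\bu}$ one reads off $\hat p_{\bk}$, $\Psi\bk$, $\bk\cdot\bv_i$ and $\bk\cdot\by_r$ for each point. Without knowing the frequencies, one can therefore compute the space $\mathcal C(K_{\bu})$ and all vectors $H(K',\bv_i,b)$. Algorithm~\ref{alg:main} carries out these computations with its estimate $\tilde g_{\bu}$ in place of $g_{\bu}$. A vote without a strict majority returns $0$.

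\begin{algorithm}[tb]
\caption{Reconstruction of $p\in\Sigma_s(\Gamma)$ from its values on $\Lambda$.}\label{alg:main}
Set $\tilde p:=0$. Perform Steps 1--3 for each $\bu\in\F^{j_1}$, and then Step 4.
\begin{description}
\item[Step 1 (Labels).] For each $\lambda\in\F^D$, let $\tilde g_{\bu}(\lambda)$ be the majority value of $g_{\bu}^{A_\ell}(A_\ell\lambda)$, $\ell\le L_1$. If $\tilde g_{\bu}$ has more than $t$ non-zero values, skip this bucket.
\item[Step 2 (Digits).] For each $\nu\le J$, use $\tilde g_{\bu}$ to find all $b\in\mathcal C(K_{\bu})$ with
\[
H(K',\bv_i,b)=H(K',\bv_i+\bw_\nu,0)\quad\text{for every test }(K',i).
\]
If there is exactly one solution, call it $b^\nu$. Otherwise mark $\nu$ as erased.
\item[Step 3 (Frequencies).] For each $\lambda$ with $\tilde g_{\bu}(\lambda)\ne0$, look for $\bk\in\Gamma$ with $\Phi\bk=\bu$, $Y\bk=\lambda$ and $\bk\cdot\bw_\nu=b^\nu_\lambda$ for all $\nu$ that are not erased. If there are any, pick one and add $\tilde g_{\bu}(\lambda)\,\e^{2\pi\ii\bk\cdot\bx}$ to $\tilde p$.
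\item[Step 4 (Correction).] Let $f$ be the coefficient vector of $p-\tilde p$. Compute $f^{B_\ell}$, $\ell\le L_2$, from the samples and $\tilde p$. For each $\bk\in\Gamma$, add the majority value of $f^{B_\ell}(B_\ell\bk)$ to the coefficient of $\tilde p$ at $\bk$. Output the result.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $a\ge50$, let $M$ be a prime that is sufficiently large in terms of $a$, and assume $s\le|\Gamma|$ and \eqref{eq:ass}. Then Algorithm~\ref{alg:main} recovers each fixed $p\in\Sigma_s(\Gamma)$ with probability at least $1-10/M$, and
\[
|\Lambda|\le(1+o(1))\,\frac{2}{a-37}\cdot\frac{s\ln|\Gamma|}{\ln M}.
\]
\end{theorem}

\begin{proof}
\emph{Number of nodes.} We have $tM^{j_1}\le(1+1/M)s$ and $J=(1+o(1))\log_M|\Gamma|$. Moreover, $m_1M^{31}=(1+o(1))\,2t/(a-37)$. So the second row of Table~\ref{tab:nodes} gives the stated main term. The first row contributes at most $6sM^{a+4}\le6s\ln|\Gamma|/M$. The last two rows contribute $\OO(s\log_M|\Gamma|/M)$. Both are negligible compared with the main term.

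\emph{A single bucket.} Condition on $\Phi$, and fix a bucket $K=K_{\bu}$ with $|K|\le t$. Consider the following events.
\begin{itemize}
\item[(a)] $\tilde g_{\bu}\ne g_{\bu}$. Since $4t/M^{a+4}\le M^{-2}$, Lemma~\ref{lem:vote}, applied for fixed $Y$, bounds the probability by $M^{D-L_1}=M^{-5}$.
\item[(b)] The vectors $(\bk\cdot\by_r)_{\bk\in K}$ do not span $\mathcal C(K)$. They are independent and uniform in this space, which has fewer than $M^t$ hyperplanes through the origin. The probability is at most $M^tM^{-(t+6)}=M^{-6}$.
\item[(c)] For more than $J/M$ indices $\nu$, some non-zero $b\in\mathcal C(K)$ is invisible with respect to $\Psi$ and $\bz_i:=\bv_i+\bw_\nu$. For each fixed $\nu$, these $\bz_i$ and $\Psi$ are independent and uniform. Theorem~\ref{thm:unique} and Markov's inequality bound the probability by $M^{-4}$.
\item[(d)] Some $\bk\in K$ and $\bk'\in\Gamma\setminus\{\bk\}$ satisfy $\bk\cdot\bw_\nu=\bk'\cdot\bw_\nu$ for at least $(1-1/M)J$ indices $\nu$. Since $M^{1/M}\le2$, the probability is at most
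\[
t\,|\Gamma|\,2^JM^{-(1-1/M)J}\le t\,|\Gamma|\,(4/M)^J\le tM^{-(a+7)}\le M^{-5}.
\]
\end{itemize}
With probability at least $1-2M^{-4}$, none of these events occurs. Assume this from now on for the bucket $K$.

As (a) and (b) do not occur, Step~2 works with the correct labels and the correct space $\mathcal C(K)$. Let $b^*:=(\bk\cdot\bw_\nu)_{\bk\in K}$. Then
\[
H(K',\bv_i,b)=H(K',\bv_i+\bw_\nu,b-b^*),
\]
so $b$ is a solution in Step~2 exactly if $b-b^*$ is invisible. In particular, $b^*$ is a solution, and $b^\nu=b^*$ unless $\nu$ is erased. As (c) does not occur, at most $J/M$ indices are erased. As (d) does not occur, Step~3 finds the correct frequency for every label. Thus the bucket is recovered exactly.

\emph{The correction step.} Each bucket adds at most $t$ terms to $\tilde p$. A bucket with $|K_{\bu}|>t$ therefore accounts for at most $2|K_{\bu}|$ terms of $p-\tilde p$. Any other bucket accounts for at most $2t$ terms, and for none if it is recovered exactly. By Lemma~\ref{lem:load} with $\mu=s/M^{j_1}$, the expected number of terms of $p-\tilde p$ is at most
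\[
4M^{j_1+2}+M^{j_1}\cdot2t\cdot2M^{-4}\le4sM^{2-a}+8sM^{-4}\le9sM^{-4}.
\]
So $p-\tilde p$ has at most $r:=s/M^3$ terms with probability at least $1-9/M$. Its frequencies lie in $\Gamma$, and it is independent of $B_1,\dots,B_{L_2}$. Since $4r/M^{j_2}\le4/M\le M^{-1/2}$, Lemma~\ref{lem:vote} shows that Step~4 then fails with probability at most $|\Gamma|M^{-L_2/4}\le1/M$.
\end{proof}

It remains to choose $a$ and $M$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $a\ge50$ with $2(a+5)/(a-37)<2+\varepsilon$, and put $\theta:=1/(4(a+5))$. For large $T$, Bertrand's postulate provides a prime $M$ with $\frac12T^{1/(a+5)}\le M\le T^{1/(a+5)}$. Then $N_\Gamma\le T^\theta\le(2M)^{1/4}\le M^{1/3}$, so \eqref{eq:ass} holds. Furthermore, $\ln M=(1-o(1))\ln T/(a+5)$ and $10/M\le T^{-\theta}$. Theorem~\ref{thm:alg} gives the assertion once $T_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
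In both cases $\ln s=o(\ln|\Gamma|)$. Hence $\ln\binom{|\Gamma|}{s}\ge(1-o(1))\,s\ln|\Gamma|$, and Theorem~\ref{thm:lower} gives the lower bound. We have $\ln T=(1-o(1))\ln s$ in the first case and $\ln T\ge\alpha\ln s$ in the second. For every fixed $\varepsilon>0$, the hypotheses of Theorem~\ref{thm:main} and the inequality $T^{-\theta}\le\delta$ therefore hold eventually. This gives the upper bounds.
\end{proof}

\begin{remark}[Computational complexity]
Steps~1 and~2 enumerate sets of size at most $M^D\le\exp(4M^{a+1}\ln M)\le|\Gamma|^{1/M}$, in each of at most $s$ buckets. Steps~3 and~4 can be done with one pass over $\Gamma$ each. Up to powers of $\ln|\Gamma|$, the algorithm thus needs $\OO(s|\Gamma|^{1/M}+d|\Gamma|)$ operations and exact comparisons. It never searches through the $\binom{|\Gamma|}{s}$ possible supports.
\end{remark}

\begin{remark}[Scope of the results]
The threshold $T_0$ from our proof is far beyond the reach of numerical tests, and we claim no stability under noise. Two ranges of parameters remain open. If $\ln s$ is much larger than $\ln\ln|\Gamma|$, we save a factor of order $\ln\ln|\Gamma|$, while Theorem~\ref{thm:lower} leaves room for $\ln s$. For expansions between $T^\theta$ and $10.33\,s$, we do not know whether \eqref{eq:kkv} can be improved by an unbounded factor for every candidate set.
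\end{remark}

\end{document}
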